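\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Top}{\mathrm{top}}
\newcommand{\Ent}{\mathrm{H}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}

\begin{document}

\title{Tight Approximability of Robust Densest Subgraph Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The edge weights used in dense subgraph discovery are often known only up to intervals $[l_e,r_e]$. The robust densest subgraph problem of Miyauchi and Takeda asks for a vertex set with the largest robust ratio, i.e., the largest worst-case ratio of its density to the optimal density. The best known algorithm is a $1/\kappa$-approximation, where $\kappa=\max_e r_e/l_e$, and the complexity of the problem has been open. In this study, we determine its complexity and its approximability. First, we prove that the problem is $\Sigma_2^p$-complete, although it is in P without uncertainty. We then show that if a set of robust ratio $\alpha$ exists, one of robust ratio $\Omega(\alpha^2)$ can be found in polynomial time, whatever the intervals are. The leading constant tends to one as $\alpha\to0$. We also obtain an $\Omega(\kappa^{-1/3})$-approximation. Finally, we prove that both guarantees are tight: no polynomial-time algorithm reaches $\alpha^2$, or an approximation ratio above $(2/\kappa)^{1/3}$. This holds unless 3SAT with $M$ clauses can be solved in time $2^{O(M^{4/5})}$, and it also holds under the Small Set Expansion Hypothesis.
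\end{abstract}

\section{Introduction}\label{sec:intro}
Many tasks in graph mining, such as finding protein complexes or communities, come down to finding a set of strongly interconnected vertices~\cite{survey}. Let $G=(V,E)$ be an undirected graph with $n$ vertices and a nonnegative edge-weight vector $w$. For $S\subseteq V$, write $E(S)$ for the set of edges inside $S$ and $w(S)$ for their total weight. The \emph{densest subgraph problem} is to maximize the \emph{density} $f_w(S)=w(S)/|S|$ over nonempty sets. Its optimal value, denoted by $\rho(w)$, can be computed in polynomial time~\cite{Goldberg,Charikar}.

Measured weights are rarely exact. Miyauchi and Takeda~\cite{MT} therefore replaced $w$ by an \emph{edge-weight space} $W=\times_{e\in E}[l_e,r_e]$ and proposed to maximize the \emph{robust ratio}
\[
R(S)=\min_{w\in W}\frac{f_w(S)}{\rho(w)}.
\]
We write $\OPT=\max_SR(S)$ and $\kappa=\max_e r_e/l_e$. They showed that a densest subgraph for the lower endpoints has robust ratio at least $1/\kappa$, and that some instances have $\OPT=O(1/\kappa)$.

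However, these results do not tell us whether a robust set can be found \emph{when one exists}. Consider two disjoint edges with intervals $[1,\kappa]$ and $[1.01,1.01]$. The first edge has robust ratio above $0.99$, yet the algorithm of~\cite{MT} selects the second, whose robust ratio is $1.01/\kappa$. To our knowledge, no better approximation ratio and no computational hardness result has been obtained for the problem.

\subsection{Our Contribution}
We first prove that deciding whether $\OPT\ge\alpha$ is $\Sigma_2^p$-complete, and that deciding whether a given set has $R(S)\ge\alpha$ is coNP-complete (Theorem~\ref{thm:sigma}). Thus the problem cannot be translated in polynomial time into a mixed-integer linear program unless the polynomial hierarchy collapses.

Our main result is that the best robust ratio attainable in polynomial time is the \emph{square} of the optimum. For $\alpha\in(0,1)$, let $\psi(\alpha)$ be the supremum of the robust ratios that a polynomial-time algorithm can guarantee on all instances with $\OPT\ge\alpha$. Theorems~\ref{thm:square}, \ref{thm:near} and~\ref{thm:hard} give
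\begin{equation}\label{eq:main}
\max\left\{\frac{\alpha^2}{1+O(\sqrt\alpha)},\ 4\alpha-3\right\}\ \le\ \psi(\alpha)\ \le\ \alpha^2 .
\end{equation}
The lower bound is unconditional. It depends on neither $n$ nor $\kappa$, and it allows $l_e=0$. The upper bound holds if 3SAT with $M$ clauses has no $2^{O(M^{4/5})}$-time algorithm, and also under the Small Set Expansion Hypothesis.

We also determine the best approximation ratio in terms of $\kappa$. We present an $\Omega(\kappa^{-1/3})$-approximation algorithm (Theorem~\ref{thm:cube}). Under either assumption, no ratio above $(2/\kappa)^{1/3}$ is attainable for any fixed $\kappa>2$ (Theorem~\ref{thm:hard}).

The results rest on a description of the adversary, who has essentially two strategies against a set $S$. One is to raise the weights outside $S$, and its effect is easy to compute. The other is to raise the weights in a small part of $S$, which then becomes much denser than $S$. The second strategy is hard to optimize, but it is effective even on a random subset of a dense region. This restricts the size of an optimal solution, and our algorithm exploits the restriction.

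For the hardness result, we prove that small sets of constant density are hard to find even when some small set is almost a densest subgraph of the whole graph (Theorem~\ref{thm:gap}). This is immediate from the Small Set Expansion Hypothesis. We derive it from the worst-case hardness of 3SAT by an entropy argument.

\subsection{Related Work}
Later work on dense subgraphs with uncertain weights has considered other models, including risk aversion~\cite{risk}, bandit feedback~\cite{Kuroki}, and randomized solutions for an explicit list of scenarios~\cite{KMS}; see the survey~\cite{survey}.

For linear objectives with interval data, the midpoint scenario approximates the minimum \emph{additive} regret within a factor of two~\cite{KZ,Conde}; see~\cite{KZ26} for recent lower bounds. The easy case of Theorem~\ref{thm:near} uses this argument. Relative regret was studied by Averbakh~\cite{Averbakh}. For a linear $0$--$1$ maximization problem, the worst scenario for a solution is explicit, so the robust version of a problem in P stays in NP. Evaluating regret is NP-hard for linear programs~\cite{AL}, and Gr\"une and Wulf~\cite{GW} proved $\Sigma_2^p$-completeness for regret versions of many NP-complete problems. In Theorem~\ref{thm:sigma}, the underlying problem is in P.

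We borrow several ideas from the literature on the densest $k$-subgraph problem. The candidate sets built from heavy edges, large degrees and walks of length two adapt procedures of Feige, Kortsarz, and Peleg~\cite{FKP}. Subexponential reductions whose vertices are partial assignments were used by Braverman et al.~\cite{BKRW}, with an entropy analysis, and by Manurangsi~\cite{Man17}. Those results do not compare the planted set with the densest subgraph of the whole graph, which we need to do. For the densest at-least-$k$-subgraph problem, Laekhanukit, Manurangsi, and Trabelsi~\cite{LMT} used an incidence graph between cliques of two sizes with duplicated vertices, together with a disjoint clique that controls the size of a solution; see also~\cite{Man18}. We use both devices. Their tight bound rests on a stronger hypothesis about densest $k$-subgraph, and our soundness analysis is different. Lemma~\ref{lem:shadow} can be seen as a robust relative of the clique-count inequalities of Fisher and Ryan~\cite{FR}.

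\subsection{Paper Organization}
Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:robust} settles the exact complexity and develops bounds on the robust ratio. Section~\ref{sec:alg} presents the algorithms, Section~\ref{sec:hard} proves the matching hardness, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
All input numbers are rational. We write $l=(l_e)_{e\in E}$ and $r=(r_e)_{e\in E}$, and set $l_{uv}=0$ if $\{u,v\}\notin E$. For an edge set $F$, we write $w(F)=\sum_{e\in F}w_e$. The maximum density is always attained within a connected component.

\begin{fact}[Parametric minimum cut~\cite{Goldberg,GGT}]\label{fact:chain}
For $w\ge0$ and $\mu>0$, the function $w(C)-\mu|C|$ of $C\subseteq V$ has a unique largest maximizer. These maximizers shrink as $\mu$ grows, and all of them (at most $n+1$ sets) can be listed in polynomial time. For $\mu=\rho(w)$, the largest maximizer is a densest subgraph.
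\end{fact}

We also use greedy peeling~\cite{Charikar}, which repeatedly deletes a vertex of minimum weighted degree. Orient each edge away from the endpoint that is deleted first. Every subgraph has average weighted degree at most $2\rho(w)$. Hence, in this \emph{peeling orientation}, the edges leaving any vertex weigh at most $2\rho(w)$ in total.

\section{Robust Densest Subgraph Problem}\label{sec:robust}
In this section, we determine the exact complexity of the problem and then estimate its objective function.

\subsection{Problem Definition and Complexity}
To cover the case $\rho(w)=0$, we read $R(S)$ as the largest $\alpha\in[0,1]$ such that $f_w(S)\ge\alpha\rho(w)$ for all $w\in W$.

\begin{problem}[Robust densest subgraph problem~\cite{MT}]\label{prob:rds}
Given $G=(V,E)$ and $W=\times_{e\in E}[l_e,r_e]$ with $0\le l\le r$, find a nonempty $S\subseteq V$ that maximizes $R(S)$.
\end{problem}

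By \emph{raising} a set of edges, we mean choosing the vector that equals $r$ on these edges and $l$ elsewhere.

\begin{theorem}\label{thm:sigma}
Given an instance of Problem~\ref{prob:rds} and $\alpha$, deciding whether $\OPT\ge\alpha$ is $\Sigma_2^p$-complete. Given also $S$, deciding whether $R(S)\ge\alpha$ is coNP-complete.
\end{theorem}

\begin{fact}[Clique interdiction~\cite{Rutenburg}; Theorem~6 of~\cite{GW25}]\label{fact:interdiction}
Given a graph $H$ and integers $k$ and $p$, it is $\Sigma_2^p$-complete to decide whether some set of at most $p$ vertices meets every $k$-clique of $H$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:sigma}]
We have $R(S)\ge\alpha$ if and only if $f_w(S)\ge\alpha f_w(T)$ for every $T$ and every corner $w$ of $W$. This gives both memberships.

Take $(H,k,p)$ as in Fact~\ref{fact:interdiction}, where we may assume $k\ge2$ and $k,p\le|V(H)|$. Let $M=4k-2$. Add isolated vertices so that the vertex set $U$ of $H$ has size $N\ge2M^3+9pM^2$. Define
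\[
\varphi(t)=\binom t2\Big(\frac1{2t}-\frac1M\Big)=\frac{(k-1)^2-(t-k)^2}{2M},\qquad
\theta=\frac M2+\varphi(k)-\frac1{4M},\qquad
\eta=\frac{\theta M}{\binom N2}.
\]
Then
\begin{equation}\label{eq:ybar}
\bar y:=\theta+\frac1M\binom k2=\frac M2+\frac{k-1}4-\frac1{4M}\le M-1 .
\end{equation}
In particular, $\eta(N-1)=2\theta M/N\le1/M$. The graph $G$ has three kinds of edges.
\begin{itemize}
\item Each pair in $U$ is an edge. Its interval is $[\eta,\eta+1]$ if it is an edge of $H$, and $[\eta,\eta]$ otherwise.
\item Each $v\in U$ has a pendant edge $vv'$ with interval $[0,M]$. We write $Q'=\{v'\mid v\in Q\}$.
\item There are $N+p$ isolated edges with interval $[0,2\theta]$.
\end{itemize}
Set $\alpha=M/(N+p)$.

First, suppose that $B\subseteq U$ meets every $k$-clique. We may assume $|B|=p$. Let $S=U\cup B'$, fix $w\in W$, and put $y=f_w(S)/\alpha=w(S)/M\ge\theta$. We show that $w(T)\le y|T|$ for all $T$. The isolated edges have density at most $\theta$, so let $T\subseteq U\cup U'$, $Q=T\cap U$, and $t=|Q|\ge1$. Put $x=w(Q)-\eta\binom t2$ and $y_0=\theta+x/M\le y$. Note that $x$ is at most the number of edges of $H$ inside $Q$.

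For $v\in Q$, the vertex $v'$ contributes at most $\max\{0,M-y_0\}$ to $w(T)-y|T|$. If also $v\in B$, then $y\ge y_0+w_{vv'}/M$, so it contributes at most $\max\{0,M-1-y_0\}$. The other vertices of $U'$ contribute at most zero.

If $y_0\ge M$, it therefore suffices to check that $w(Q)\le ty_0$. This follows from $w(Q)\le My_0$ when $t\ge M$, and from $w(Q)\le t^2$ when $t<M$. If $y_0<M$, then
\begin{equation}\label{eq:bracket}
w(T)-y|T|\le\eta\binom t2+x+tM-2ty_0
\le2t\left[\frac1{2M}+x\Big(\frac1{2t}-\frac1M\Big)-\varphi(k)\right].
\end{equation}
The bracket is nonpositive in each of the following cases:
\begin{itemize}
\item $2t\ge M$, because $\varphi(k)\ge\frac1{2M}$;
\item $2t<M$ and $t\ne k$, because $x\le\binom t2$ and $\varphi(t)\le\varphi(k)-\frac1{2M}$;
\item $t=k$ and $Q$ is not a clique, because $x\le\binom k2-1$ and $\frac1{2k}-\frac1M\ge\frac1{2M}$.
\end{itemize}
In the remaining case, $Q$ is a $k$-clique, and the right-hand side of~\eqref{eq:bracket} is at most $k/M<1$. Here $Q$ meets $B$ and $y_0\le\bar y\le M-1$, so the bound improves by one. Thus $R(S)\ge\alpha$.

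Conversely, suppose that $R(S)\ge\alpha$. Raise one isolated edge, chosen outside $E(S)$ if possible. Then $f_w(S)\ge\alpha\theta$. If $S$ contained all isolated edges, we would have $f_w(S)\le\frac{\theta M+2\theta}{2(N+p)}<\alpha\theta$. Hence $f_l(S)\ge\alpha\theta$. With $u=|S\cap U|$ and $q=|S\cap U'|$, this gives
\[
\frac{u(u-1)}{u+q}\ge\frac{N(N-1)}{N+p}.
\]
The left-hand side increases with $u\le N$ and is at most $u-1$. Therefore $q\le p$ and $u\ge N-p$.

Suppose that a $k$-clique $Q$ misses $B=\{v\mid v'\in S\}$, and raise $E(Q\cup Q')$. By~\eqref{eq:ybar}, $\rho(w)\ge\bar y+\frac1{4M}\ge\bar y(1+\frac1{4M^2})$, whereas $w(S)\le M\bar y$. Since $N-p>8pM^2$,
\[
R(S)\le\frac{M}{(N-p)\big(1+\frac1{4M^2}\big)}<\alpha,
\]
a contradiction. So $B$ meets every $k$-clique.

Finally, for $p=0$ we have shown that $R(U)\ge\alpha$ if and only if $H$ has no $k$-clique. This proves the second claim.
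\end{proof}

\subsection{Bounds on the Robust Ratio}
Edges with $r_e=0$ can be deleted. If then $l=0$, any set that misses an edge has robust ratio zero, so the non-isolated vertices form an optimal solution. Until the end of Section~\ref{sec:alg}, we therefore assume $l\ne0$ and scale the weights so that $\rho(l)=1$.

Let $\Phi(S)=1/R(S)$, $\Phi^*=1/\OPT$, and $\Lambda=\rho(r)\le\kappa$. As observed in~\cite{MT}, a densest subgraph $X_0$ for $l$ satisfies $\Phi(X_0)\le\Lambda$. Let $C_\mu$ be the largest maximizer of $r(C)-\mu|C|$, and put $K=C_\Lambda$ and $k=|K|\ge2$.

Let $w^S$ be obtained by raising $E\setminus E(S)$. The two strategies of the adversary are measured by
\[
\lambda(S)=\rho(w^S)\ge1\qquad\text{and}\qquad h(L)=\max_{T\ne\emptyset}\frac{\min\{r(T),L\}}{|T|}.
\]
The value $\lambda(S)$ is computable in polynomial time. The function $h$ is nondecreasing, $h(L)/L$ is nonincreasing, and $h(L)\le\min\{\Lambda,L/2\}$. The following lemma shows that these two quantities determine the robust ratio within a factor of three.

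\begin{lemma}\label{lem:two}
If $L=l(S)>0$, then $\max\{\lambda(S),h(L)/2\}\le f_l(S)\,\Phi(S)\le\lambda(S)+h(L)$.
\end{lemma}
\begin{proof}
The vector $w^S$ gives $f_l(S)\Phi(S)\ge\lambda(S)$. For any $T$, starting from $l$, we can reach $w(T)\ge\min\{r(T),L\}$ by adding a total weight of at most $L$. Then $f_w(S)\le2f_l(S)$, which gives $f_l(S)\Phi(S)\ge h(L)/2$.

For the upper bound, fix $w\in W$ and $T$, and let $D=(w-l)(S\cap T)\le r(T)$. Then $w(T)\le w^S(T)+D$ and $w(S)\ge L+D$. Hence
\[
\frac{w(T)}{w(S)}\le\frac{w^S(T)}L+\frac D{L+D}\le\frac{w^S(T)+\min\{r(T),L\}}L .
\]
Multiplying by $|S|/|T|$ completes the proof.
\end{proof}

The next lemma is the source of the square in~\eqref{eq:main}.

\begin{lemma}\label{lem:sample}
If $h(L)\le\mu<\Lambda$, then $L\le2\mu+\mu^2k/\Lambda$.
\end{lemma}
\begin{proof}
Let $t=\lfloor\mu(k-1)/\Lambda\rfloor+2\le k$. A uniformly random $t$-subset of $K$ has expected $r$-density $\Lambda(t-1)/(k-1)>\mu$. So some $T$ of size $t$ has $r(T)/t>\mu$, and $h(L)\le\mu$ forces $L\le\mu t$.
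\end{proof}

\begin{lemma}\label{lem:cover}
For every $\mu>0$, (i) $\lambda(X)\le\mu+1$ for all $X\supseteq C_\mu$, and (ii) $\mu|C_\mu\setminus S|\le\lambda(S)|C_\mu|$ for all $S$.
\end{lemma}
\begin{proof}
Write $C=C_\mu$. By its optimality, every $T$ satisfies $w^X(T)\le l(T)+r(T\cup C)-r(C)\le(1+\mu)|T|$. Likewise, $\mu|C\setminus S|\le r(C)-r(C\cap S)\le w^S(C)\le\lambda(S)|C|$.
\end{proof}

\section{Approximation Algorithms}\label{sec:alg}
In this section, we present one algorithm that attains both tight guarantees, with different parameters. We then present a simpler algorithm for instances with $\OPT$ close to one.

\subsection{Algorithm and Analysis}
Each candidate other than $X_0$ is the union of a set $C_\mu$, which keeps $\lambda$ small, and a set $Y$ that supplies guaranteed weight. For $p\in\mathbb R^V_{\ge0}$, let $\Top_j(p)$ consist of $j$ vertices $z$ with the largest values of $\sum_up_ul_{uz}$. We write $\mathbf 1_Z$ for the indicator vector of $Z$.

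Since robust ratios are hard to evaluate, we compare candidates by a score. Given a parameter $g\ge1$, call $X$ \emph{safe} if $|X|\le gk$ and $f_l(X)\ge1/g$. Define
\[
\sigma(X)=
\begin{cases}
\lambda(X)/f_l(X)&\text{if $X$ is safe},\\
\lambda(X)/f_l(X)+|X|/2&\text{otherwise},
\end{cases}
\]
with $\sigma(X)=\infty$ if $l(X)=0$. Algorithm~\ref{alg:main} gives the procedure. Its running time is $n^{c}$ times a polynomial in the input size.

\begin{algorithm}[t]
\caption{Main algorithm}\label{alg:main}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{\ $G$ and $W$ with $\rho(l)=1$, an integer $c\ge2$, and $g\ge1$}
\Output{\ $S_\text{out}\subseteq V$}
Compute $X_0$, $\Lambda$, $K$, all sets $C_\mu$, and the peeling orientation for $l$\;
$\mathcal Y\leftarrow\{\emptyset\}$\;
\For{$s=2,\dots,n$}{
(a) Add $\Top_s(\mathbf 1_K)$ to $\mathcal Y$\;
(b) Starting from $Y=\emptyset$, repeat $\lceil s/c\rceil$ times: replace $Y$ by $Y\cup T$, where $T$ maximizes $l(Y\cup T)$ subject to $|T|=\min\{c,s\}$. Add the final $Y$ to $\mathcal Y$\;
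(c) Let $F_s$ be the $\min\{s,|E|\}$ heaviest edges under $l$. Add the set of their endpoints to $\mathcal Y$\;
(d) \For{$v\in V$ and $j=1,\dots,n$}{
Let $p^v_u=l_{vu}$ if $\{v,u\}\in E\setminus F_s$ is oriented from $v$ to $u$, and $p^v_u=0$ otherwise\;
$Z\leftarrow\Top_s(p^v)$. Add $Z\cup\Top_j(\mathbf 1_Z)$ to $\mathcal Y$\;
}}
$X\leftarrow$ a minimizer of $\sigma$ among the sets $C_\mu\cup Y$ with $\mu>0$ and $Y\in\mathcal Y$\;
\Return $X$ if $\sigma(X)<\Lambda$, and $X_0$ otherwise\;
\end{algorithm}

\begin{theorem}\label{thm:square}
Let $\epsilon\in(0,1]$ be rational. With $c=\lceil384/\epsilon\rceil+1$ and $g=60/\epsilon$, Algorithm~\ref{alg:main} returns a set with
\[
R(S_\text{out})\ge\frac{\OPT^2}{1+\epsilon+420\cdot\OPT/\epsilon}.
\]
With $c=2$ and $g=60$, it returns a set with $R(S_\text{out})=\Omega(\OPT^2)$.
\end{theorem}

Taking $\epsilon=\Theta(\sqrt\alpha)$ gives the first lower bound in~\eqref{eq:main}.

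\begin{theorem}\label{thm:cube}
Suppose that $\kappa<\infty$. With $c=2$ and $g=\lceil\kappa^{1/3}\rceil$, Algorithm~\ref{alg:main} returns a set with $R(S_\text{out})\ge\OPT/(151g)=\Omega(\kappa^{-1/3})\cdot\OPT$.
\end{theorem}

For the analysis, fix an optimal solution $S$, and let
\[
s=|S|,\qquad f=f_l(S)\in(0,1],\qquad L=fs,\qquad\mu=2f\Phi^*,\qquad C=C_\mu .
\]
Lemma~\ref{lem:two} gives $1\le\lambda(S)\le f\Phi^*$ and $h(L)\le\mu$. Lemma~\ref{lem:cover} then gives
\begin{equation}\label{eq:C}
|C|\le2s,\qquad\lambda(X)\le3f\Phi^*\quad\text{for all }X\supseteq C.
\end{equation}
If $\Lambda>\mu$, then $K\subseteq C$. Together with Lemma~\ref{lem:sample}, this yields
\begin{equation}\label{eq:size}
k\le2s,\qquad s\le4\Phi^*+\frac{4fk(\Phi^*)^2}\Lambda .
\end{equation}

Let $\sigma^*$ be the minimum of $\Lambda$ and the scores of all candidates $C_{\mu'}\cup Y$. The following lemma justifies ignoring $h$ for safe sets.

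\begin{lemma}\label{lem:score}
It holds that $\Phi(S_\text{out})\le\sigma^*+4g\Phi^*$.
\end{lemma}
\begin{proof}
We have $\Phi(X_0)\le\Lambda$. If $X$ is not safe, then $\Phi(X)\le\sigma(X)$ by Lemma~\ref{lem:two} and $h(l(X))\le l(X)/2$. It remains to show that $h(l(X))/f_l(X)\le4g\Phi^*$ for safe $X$.

If $\Lambda\le\mu$ or $l(X)\le L$, then $h(l(X))\le\mu\le2\Phi^*$, and we use $f_l(X)\ge1/g$. Otherwise $|X|\le gk\le2gs$ by~\eqref{eq:size}, and
\[
\frac{h(l(X))}{f_l(X)}=|X|\,\frac{h(l(X))}{l(X)}\le2gs\,\frac{h(L)}L\le4g\Phi^*.\qedhere
\]
\end{proof}

It now suffices to exhibit a candidate of small score. Below, steps (a)--(d) refer to the iteration $s=|S|$.

\begin{proof}[Proof of Theorem~\ref{thm:square}]
By Lemma~\ref{lem:score}, the first claim follows if $\sigma^*\le(1+\epsilon)(\Phi^*)^2+180\Phi^*/\epsilon$. Since $\sigma^*\le\Lambda$, we may assume that $\Lambda>(1+\epsilon)(\Phi^*)^2$ and $\Lambda>20\Phi^*/\epsilon$. In particular, \eqref{eq:size} holds.

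\emph{Case 1: $s>16\Phi^*/\epsilon$.} We show that much of the weight of $S$ touches $K$. By~\eqref{eq:size},
\[
4fk/s\ge(1+\epsilon)(1-\epsilon/4)\ge1+\epsilon/2 .
\]
Hence $s\le4k$, and $f+k/s\ge2\sqrt{fk/s}\ge1+\epsilon/5$. Lemma~\ref{lem:cover}(ii) gives $|K\setminus S|\le k\Phi^*/\Lambda\le\epsilon s/10$. As $\rho(l)=1$, the edges of $E(S)$ with an endpoint in $K$ have weight
\[
l(S)-l(S\setminus K)\ge fs-|S\setminus K|\ge fs-s+k-\frac{\epsilon s}{10}\ge\frac{\epsilon s}{10}.
\]
Therefore the set $Y$ of step (a) satisfies $\sum_{z\in Y}\sum_{u\in K}l_{uz}\ge\epsilon s/10$. This sum counts each edge at most twice. So $X=C\cup Y$ has $l(X)\ge\epsilon s/20$ and $|X|\le3s\le12k$. Thus $f_l(X)\ge\epsilon/60$, the set $X$ is safe, and $\sigma(X)\le180\Phi^*/\epsilon$ by~\eqref{eq:C}.

\emph{Case 2: $s\le16\Phi^*/\epsilon$.} Consider the set $Y$ of step (b), which has at most $2s$ vertices. If $s\le c$, then $l(Y)\ge L$. Suppose that $s>c$. As long as $l(Y)<L/2$, the edges of $E(S)\setminus E(Y)$ weigh at least $L/2$. Adding a random $c$-subset of $S$ would then gain at least $\frac{c(c-1)}{s^2}\cdot\frac L2$ in expectation, and the greedy choice gains no less. In both situations, the final set has $l(Y)\ge\frac L2\min\{1,\frac{c-1}s\}$. The candidate $X=C\cup Y$ has at most $4s$ vertices, so~\eqref{eq:C} gives
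\begin{equation}\label{eq:greedy}
\sigma(X)\le24\Phi^*\max\Big\{1,\frac s{c-1}\Big\}+2s .
\end{equation}
By the choice of $c$, this is at most $(\Phi^*)^2+56\Phi^*/\epsilon$.

For the second claim, repeat the argument with $\epsilon=1$ and $c=2$. Only the last step changes, and~\eqref{eq:greedy} is still $O((\Phi^*)^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
By Lemma~\ref{lem:score}, it suffices to prove $\sigma^*\le147g\Phi^*$. We may assume that $4g\Phi^*<\Lambda\le g^3$. Then~\eqref{eq:size} holds, and
\begin{equation}\label{eq:lC}
l(C)\ge l(K)\ge\Lambda k/g^3 .
\end{equation}

\emph{Case 1: $s>8\Phi^*$.} By~\eqref{eq:C} and~\eqref{eq:size}, $|C|\le2s\le16k(\Phi^*)^2/\Lambda\le k\Lambda/g^2\le gk$. With~\eqref{eq:lC}, this gives $f_l(C)\ge1/g$. So $C$ is safe, and $\sigma(C)\le3g\Phi^*$.

\emph{Case 2: $s\le8\Phi^*$ and $f\le1/g$.} By~\eqref{eq:lC} and $k\ge2$, we have $f_l(C)\ge\Lambda/(g^3s)\ge1/(2g^2)$. Hence $\sigma(C)\le6g^2f\Phi^*+s\le14g\Phi^*$.

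\emph{Case 3: $s\le8\Phi^*$ and $l(F_s)\ge L/(2g)$.} Let $X$ be the union of $C$ and the set of step (c). Then $|X|\le4s$ and $f_l(X)\ge f/(8g)$. Hence $\sigma(X)\le24g\Phi^*+2s\le40g\Phi^*$.

\emph{Case 4: $s\le8\Phi^*$, $f>1/g$, and $l(F_s)<L/(2g)$.} Every edge outside $F_s$ has weight at most $\tau=f/(2g)$, and the edges of $E(S)\setminus F_s$ weigh at least $L/2$. Let $d(u)$ be the weight of those edges of $E(S)\setminus F_s$ that are oriented into $u$. By the Cauchy--Schwarz inequality,
\[
\sum_{v\in S}\sum_{u\in S}p^v_u\,d(u)=\sum_{u\in S}d(u)^2\ge\frac{f^2s}4 .
\]
Since $d(u)\le\sum_{z\in S}l_{uz}$, some $v\in S$ has $\sum_{z\in S}\sum_up^v_ul_{uz}\ge f^2/4$. The same inequality then holds with $Z=\Top_s(p^v)$ in place of $S$.

The entries of $p^v/\tau$ lie in $[0,1]$, and by the peeling orientation they sum to at most $2/\tau=4g/f$. Let $j=\min\{n,\lceil4g/f\rceil\}$ and $A=\Top_j(\mathbf 1_Z)$. Then
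\[
\sum_{u\in A}\sum_{z\in Z}l_{uz}\ge\sum_u\frac{p^v_u}\tau\sum_{z\in Z}l_{uz}\ge\frac{fg}2 .
\]
So the candidate $X=C\cup Z\cup A$ has $l(X)\ge fg/4$ and $|X|\le3s+5g/f$. From $s\le8\Phi^*\le2g^2$ and $1/f<g$, we get $|X|\le11g^2$, and thus $f_l(X)\ge f/(44g)$. From $1/f\le\Phi^*$, we also get $|X|\le29g\Phi^*$. Hence $\sigma(X)\le132g\Phi^*+15g\Phi^*$.
\end{proof}

\subsection{Instances with a Highly Robust Solution}
When $\OPT$ is close to one, the relative regret $1-R(S)$ is the more informative measure. Algorithm~\ref{alg:near} approximates its minimum within a factor of four.

\begin{algorithm}[t]
\caption{Midpoint algorithm with a capped vertex price}\label{alg:near}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{\ $G$ and $W$ with $\rho(l)=1$}
\Output{\ $X\subseteq V$}
\eIf{$\rho(r)\le3$}{\Return a densest subgraph for $l+r$\;}{\Return a maximizer of $l(X)+r(X)-3|X|$\;}
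\end{algorithm}

\begin{theorem}\label{thm:near}
The output $X$ of Algorithm~\ref{alg:near} satisfies $1-R(X)\le4(1-\OPT)$.
\end{theorem}
\begin{proof}
Let $S$ be optimal, and write $\alpha=\OPT=1-\delta$, where we may assume $\delta<1/4$. Fix $w\in W$, and recall that $\rho(w)\ge1$.

Suppose that $\Lambda\le3$, and let $w'=l+r-w\in W$. The choice of $X$ gives
\[
f_w(S)-f_w(X)\le f_{w'}(X)-f_{w'}(S)\le\delta\rho(w')\le3\delta\rho(w),
\]
and the claim follows.

Now suppose that $\Lambda>3$. Then $K\subseteq X$, because $r(X\cup K)-r(X)\ge r(K)-r(K\cap X)\ge\Lambda|K\setminus X|$. Put $s=|S|$, $x=|X|$, and
\[
D=r(E(S)\setminus E(X))-l(E(X)\setminus E(S)),\qquad
D'=r(E(X)\setminus E(S))-l(E(S)\setminus E(X)).
\]
We have $D+D'\ge0$ and $w(X)\ge w(S)-D\ge\alpha s\rho(w)-D$. The choice of $X$ gives $D\le D'+3(s-x)$.

The weight of $X$ exceeds that of $S$ by exactly $D'$ under $w^S$, and also under the vector that raises $E(X)$. The latter has maximum density $\Lambda$. Applying $R(S)=\alpha$ to these two vectors gives
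\[
D'\le\frac{f_l(S)}\alpha(x-\alpha s)\qquad\text{and}\qquad D'\le\Lambda(x-\alpha s).
\]
As $f_l(S)/\alpha\le3\le\Lambda$, we get $D'\le3(x-\alpha s)$, and hence $D\le3\delta s$. Thus $w(X)\ge(1-4\delta)s\rho(w)$, which suffices if $x\le s$.

If $x>s$, then $D'\le\delta x/\alpha+(x-s)$, and so $D\le\delta x/\alpha-2(x-s)$. Adding these gives $x-s\le2\delta x/\alpha$. If $D\le0$, then $w(X)/\rho(w)\ge\alpha s\ge(1-3\delta)x$. If $D>0$, then $w(X)/\rho(w)\ge\alpha s-D\ge(\alpha-\delta/\alpha)x\ge(1-3\delta)x$.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}
In this section, we show that Theorems~\ref{thm:square} and~\ref{thm:cube} are tight under either of the following assumptions.
\begin{itemize}
\item[(A)] No deterministic algorithm decides 3SAT formulas with $M$ clauses in time $2^{O(M^{4/5})}$.
\item[(B)] The Small Set Expansion Hypothesis~\cite{RS} holds, and $\mathrm P\ne\mathrm{NP}$.
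\end{itemize}
Assumption (A) follows from the Almost-Exponential Time Hypothesis in the revised version of~\cite{Man17}, which excludes every exponent below one.

\begin{theorem}\label{thm:hard}
Assume (A) or (B). Fix a rational $\alpha\in(0,1)$ and $\kappa_0>2/\alpha^3$, and consider the instances of Problem~\ref{prob:rds} with $\kappa\le\kappa_0$. No polynomial-time algorithm distinguishes $\OPT\ge\alpha$ from $\OPT<\alpha^2$. Moreover, no polynomial-time algorithm finds a set with $R(S)\ge\alpha^2$ whenever $\OPT\ge\alpha$.
\end{theorem}

As $\psi$ is nondecreasing, this gives the upper bound in~\eqref{eq:main} for all $\alpha$. For fixed $\kappa_0>2$, letting $\alpha$ decrease to $(2/\kappa_0)^{1/3}$ excludes every approximation ratio above $(2/\kappa_0)^{1/3}$. Letting $\alpha\to1$ shows that the factor four in Theorem~\ref{thm:near} cannot be reduced below two.

\subsection{An Intermediate Problem}

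\begin{problem}[$\mathrm{Gap}(\eta)$]
Given a graph $H$ with weights $\omega\ge0$ such that $\rho(\omega)\le1$, and an integer $k$, distinguish the following cases.
\begin{itemize}
\item Yes: some set $Q$ of $k$ vertices has $\omega(Q)\ge(1-\eta)k$.
\item No: every set $Q$ of at most $k$ vertices has $\omega(Q)\le\eta k$.
\end{itemize}
\end{problem}

\begin{theorem}\label{thm:gap}
Assume (A) or (B). For every $\eta\in(0,1/2)$, $\mathrm{Gap}(\eta)$ has no polynomial-time algorithm.
\end{theorem}

The proof uses two known results.

\begin{fact}[Dinur~\cite{Dinur}]\label{fact:pcp}
There are a constant $\gamma\in(0,1)$ and a polynomial-time reduction with the following property. It maps a 3SAT formula with $M$ clauses to an integer $N\le M\,\mathrm{polylog}\,M$ and a graph $\Gamma$ on at most $3N$ vertices. The independence number of $\Gamma$ is $N$ if the formula is satisfiable, and at most $(1-\gamma)N$ otherwise.
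\end{fact}

Here $N$ is the number of clauses of Dinur's gap formula. The graph $\Gamma$ has a vertex for each occurrence of a literal, and two vertices are adjacent if they share a clause or contradict each other.

\begin{fact}[Motzkin and Straus~\cite{MS}]\label{fact:ms}
In a graph with independence number at most $q$, two independent samples from any distribution on the vertices are equal or adjacent with probability at least $1/q$.
\end{fact}

Let $j=\lceil\sqrt N\rceil$ and $J=\lceil N^{3/4}\ln^2N\rceil$. An independent set of size $N$ contains $\binom NJ$ sets of size $J$, and together these have only $\binom Nj$ subsets of size $j$. The key lemma says that nothing close to this can happen when the independence number is smaller.

\begin{lemma}\label{lem:shadow}
Fix $\gamma\in(0,1)$ and $t\ge1$, and let $N$ be sufficiently large. Let $\Gamma$ have at most $3N$ vertices and independence number at most $(1-\gamma)N$. Let $\mathcal A$ be a family of at least $\binom NJ/t$ independent $J$-sets, and let $\mathcal B$ be a family of at most $t(t+1)\binom Nj$ sets of size $j$. Then a uniformly random $j$-subset of a uniformly random member of $\mathcal A$ lies in $\mathcal B$ with probability less than $1/t$.
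\end{lemma}
\begin{proof}
Let $\Omega$ be the set of all orderings of members of $\mathcal A$, and let $(Z_1,\dots,Z_J)$ be uniform on $\Omega$. For a possible prefix $z$ of length $i$, let $P(z)$ be its probability. Let $\Ent(z)$ be the entropy, in nats, of $Z_{i+1}$ given $Z_{\le i}=z$.

First, we bound the number $P(z)|\Omega|$ of completions of $z$. Given $z$, the remaining entries $Y_1,\dots,Y_{J-i}$ are exchangeable. Writing $\Ent_a=\Ent(Y_a\mid Y_{<a})$, we therefore have $\Ent_a-\Ent_{a+1}=I(Y_a;Y_{a+1}\mid Y_{<a})$. For each value of $Y_{<a}$, the vertices $Y_a$ and $Y_{a+1}$ have the same marginal distribution and are always distinct and nonadjacent. By Fact~\ref{fact:ms}, this event has probability at most $1-\frac1{(1-\gamma)N}$ under the product of the marginals. The mutual information, which is the divergence from this product, is thus at least $-\ln(1-\frac1{(1-\gamma)N})\ge\frac1{(1-\gamma)N}$. The chain rule now gives
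\begin{equation}\label{eq:upper}
\ln(P(z)|\Omega|)=\sum_{a=1}^{J-i}\Ent_a\le(J-i)\Ent(z)-\frac{\binom{J-i}2}{(1-\gamma)N}.
\end{equation}

Next, call a prefix $z$ of length $i<j$ \emph{typical} if $P(z)\ge(3N)^{-i}/N$. There are at most $(3N)^i$ prefixes of length $i$. So, with probability at least $1-j/N$, the prefixes $Z_{\le i}$ are typical for all $i<j$. We also have
\[
\ln|\Omega|\ge\ln\frac{N(N-1)\cdots(N-J+1)}t\ge J\ln N-\frac{J^2}{2(N-J)}-\ln t .
\]
Since $J=o(N)$ and $j=o(J^2/N)$, every typical $z$ satisfies
\[
\ln(P(z)|\Omega|)\ge(J-i)\ln N-(1+o(1))\frac{J^2}{2N}.
\]
The term subtracted in~\eqref{eq:upper} is at least $(1+\gamma-o(1))J^2/(2N)$. Hence, for large $N$, every typical $z$ has
\begin{equation}\label{eq:drift}
\Ent(z)\ge\ln N+\frac{\gamma J}{3N}.
\end{equation}

Finally, the random variable $-\ln P(Z_{\le j})-\sum_{i=0}^{j-1}\Ent(Z_{\le i})$ is a sum of $j$ martingale differences. Any distribution $p$ on at most $3N$ points satisfies $\sum_vp_v\ln^2(e/p_v)\le\ln^2(3eN)$, because $\ln^2$ is concave on $[e,\infty)$. So each difference has variance at most $\ln^2(3eN)$. Let $\Delta=\gamma jJ/(6N)\ge\gamma N^{1/4}(\ln^2N)/6$. By Chebyshev's inequality, the sum is below $-\Delta$ with probability $O(1/\ln^2N)$.

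Combining this with~\eqref{eq:drift}, we obtain $P(Z_{\le j})\le N^{-j}e^{-\Delta}$ with probability $1-o(1)$. The members of $\mathcal B$ have at most $t(t+1)N^j$ orderings in total. Therefore
\[
\Pr[\{Z_1,\dots,Z_j\}\in\mathcal B]\le o(1)+t(t+1)e^{-\Delta}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The Small Set Expansion Hypothesis states that for every $\eta>0$ there is $\delta>0$ for which the following is NP-hard. Given a regular graph $H$ and $k=\delta|V(H)|$, distinguish the case where some $k$-set has edge expansion at most $\eta$ from the case where every $k$-set has edge expansion at least $1-\eta$. Scale all weighted degrees to two. Then $\rho(\omega)\le1$, and a $k$-set of expansion $\phi$ has weight $(1-\phi)k$. This proves the theorem under (B).

Now assume (A). Take $\Gamma$ from Fact~\ref{fact:pcp}, where we may assume that $N$ is large. Let $t=\lceil3/\eta\rceil$. The graph $H$ has $t\binom Nj$ \emph{upper} copies of each independent $J$-set of $\Gamma$, and $\binom NJ$ \emph{lower} copies of each $j$-set of vertices of $\Gamma$. An upper and a lower copy are adjacent if the former set contains the latter. Every edge has weight $1/(\binom NJ\binom Jj)$. Each upper vertex then has weighted degree one, so $\rho(\omega)\le1$. Let $k=(t+1)\binom Nj\binom NJ$.

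If $\Gamma$ has an independent set of size $N$, take all copies of its subsets of sizes $J$ and $j$. These are $k$ vertices, and they induce weight $tk/(t+1)\ge(1-\eta)k$.

Otherwise, let $|Q|\le k$. Let $\mathcal B$ consist of the $j$-sets with at least a $1/t$ fraction of their copies in $Q$. Then $|\mathcal B|\le t(t+1)\binom Nj$. Let $\mathcal A$ consist of the independent $J$-sets with at least a $1/t$ fraction of their $j$-subsets in $\mathcal B$. By Lemma~\ref{lem:shadow}, $|\mathcal A|<\binom NJ/t$. The members of $\mathcal A$ thus have fewer than $k/t$ copies in total, each of which contributes at most one to $\omega(Q)$. Every other upper vertex of $Q$ contributes at most $2/t$. Hence $\omega(Q)\le3k/t\le\eta k$.

The construction takes time $2^{O(J\ln N)}=2^{M^{3/4}\mathrm{polylog}\,M}$. A polynomial-time algorithm for $\mathrm{Gap}(\eta)$ would therefore contradict (A).
\end{proof}

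\subsection{Reduction and Analysis}
We add to $H$ an uncertain clique, which forces a robust solution to have about $k$ vertices, and an uncertain edge, which forces it to have enough guaranteed density.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $d=\max\{1,1/(2\alpha)\}$. For a parameter $b$, put $a=d/b$, and consider the conditions
\begin{equation}\label{eq:param}
a<1,\qquad\frac ba<\kappa_0,\qquad1-\eta+a>2\alpha d,\qquad
1-\eta+bp^2+a(1-p^2)>2\alpha bp\quad\forall p\in[0,1].
\end{equation}
They hold for $b=1/\alpha^2$ and $\eta=0$. Indeed, then $a=\max\{\alpha^2,\alpha/2\}$ and $b/a\le2/\alpha^3$. The third condition reads $1+a>1$ or $1+\alpha^2>2\alpha$, and the fourth reads $(1-p/\alpha)^2+a(1-p^2)>0$. By continuity and compactness, we can fix a rational $b>1/\alpha^2$ such that~\eqref{eq:param} holds for all small $\eta>0$. Choose $\epsilon\in(0,1/2)$ with
\[
\max\Big\{\frac1{b(1-2\epsilon)},\ \frac1b+\epsilon\Big\}<\alpha^2 ,
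\]
and then choose such an $\eta\le\epsilon^2/6$.

Let $(H,\omega,k)$ be an instance of $\mathrm{Gap}(\eta)$. We may assume $4d/\epsilon^2\le k\le|V(H)|$, since the other instances are easy. Let $G$ be the disjoint union of
\begin{itemize}
\item the graph $H$, with $l=r=\omega$;
\item a clique $K$ on $k$ vertices, with intervals $[\frac{2a}{k-1},\frac{2b}{k-1}]$; and
\item one edge $e_0$, with interval $[2a,2d]$.
\end{itemize}
As $a<1\le d\le b$, we have $\kappa=b/a<\kappa_0$ and $\rho(l)\le1$.

In the Yes case, let $S=K\cup Q$, and fix $w\in W$. By~\eqref{eq:param}, $f_w(S)\ge(1-\eta+a)/2\ge\alpha d$. Subsets of $H$ and of $e_0$ have density at most $d$, so it remains to consider $T\subseteq K$ with $|T|\ge2$. Put $p=(|T|-1)/(k-1)$ and $x=w(T)/r(T)\in[a/b,1]$. Then $f_w(T)=xbp$. The set $T$ contains at least a $p^2$ fraction of the edges of $K$, and $xb\ge a$. Hence, by~\eqref{eq:param},
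\[
f_w(S)\ge\frac{1-\eta+xbp^2+a(1-p^2)}2\ge x\cdot\frac{1-\eta+bp^2+a(1-p^2)}2\ge\alpha f_w(T).
\]
Thus $\OPT\ge\alpha$.

In the No case, let $S$ be any nonempty set, and let $s=|S|$. We give a vector $w$ with $f_w(S)/\rho(w)<\alpha^2$.
\begin{itemize}
\item If $s\le\epsilon k$, raise $E(K\setminus S)$. Then $f_w(S)\le1$ and $\rho(w)\ge b(1-\frac s{k-1})\ge b(1-2\epsilon)$.
\item If $s\ge k/\epsilon$, raise $E(K)$. Then $f_w(S)\le1+b\epsilon$ and $\rho(w)\ge b$.
\item If $\epsilon k<s<k/\epsilon$, raise $e_0$. Every $Y\subseteq V(H)$ has $\omega(Y)\le\eta k+2\eta|Y|^2/k$; for $|Y|>k$, this follows by averaging over its $k$-subsets. Hence
\[
f_w(S)\le a+\frac{2d}{\epsilon k}+\frac{3\eta}\epsilon\le a+\epsilon .
\]
As $\rho(w)\ge d\ge1$, the ratio is at most $1/b+\epsilon$.
\end{itemize}
Thus $\OPT<\alpha^2$, and Theorem~\ref{thm:gap} gives the first claim.

For the second claim, suppose that an algorithm finds $S$ with $R(S)\ge\alpha^2$ whenever $\OPT\ge\alpha$. Run it within its time bound, and test whether $f_w(S)\ge\alpha^2\rho(w)$ for the three vectors above. The test takes polynomial time. It succeeds in the Yes case and fails in the No case, which again contradicts Theorem~\ref{thm:gap}.
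\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that interval uncertainty takes the densest subgraph problem from P to $\Sigma_2^p$-completeness, and that a set of robust ratio $\Omega(\OPT^2)$ can nevertheless always be found in polynomial time. Under (A) or (B), the best guarantee on instances with $\OPT\ge\alpha$ is $(1-o(1))\alpha^2$ as $\alpha\to0$, and the best approximation ratio is $\Theta(\kappa^{-1/3})$. We have not optimized the constants in Algorithm~\ref{alg:main} or tested it experimentally. It remains open to determine $\psi(\alpha)$ exactly for each $\alpha$, and to derive Theorem~\ref{thm:hard} from $\mathrm P\ne\mathrm{NP}$ alone.

\end{document}
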